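# No Free Lunch and the Size of Minimax Distinctions

Claude

*Autonomous unpublished manuscript*

**Abstract**

If one randomized black box algorithm outperforms another by $\delta$ on some benchmark, no free lunch (NFL) guarantees a benchmark on which their order is reversed. We study how small the largest reversal can be when performance is the probability of reaching a target within $\gamma$ evaluations. For $n\ge4\gamma$ search points and $\delta\le1-1/\gamma$, it is $(\gamma/n)^j$, up to a factor $C^j$ and a factor measuring the distance from $\delta$ to a threshold. The integer $j$ is determined by polynomial approximation of the OR function, and has order $\sqrt\gamma$ for fixed $\delta$. When the outperformed algorithm is random search, $\delta$ is fixed, $\gamma\to\infty$, and $n\ge\gamma^3$, there is a transition at $\delta=1/e$. Above it, the least reversal is asymptotic to $(1+\ln\delta)/(e\gamma)$. Below it, and away from thresholds, the least reversal falls through the orders $1/n,1/n^2,\dots$ (up to a factor $O(\gamma)$). Bounds on the ratio of advantage to reversal are also given for arbitrary measures with a fixed budget.

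**Keywords**

Approximate degree, benchmarks, black box search, minimax, no free lunch, random search.

## 1 Introduction

The no free lunch (NFL) theorems say that nonrevisiting black box algorithms have equal average performance over all functions (Wolpert and Macready, 1997), and over every permutation closed set of functions (Schumacher et al., 2001). They are commonly read as saying that an advantage on a benchmark must be paid for elsewhere (see McDermott, 2019, for a review). An average, however, does not say whether the payment is noticeable on any one benchmark.

Wolpert and Macready (1997) showed by example that an advantage need not be matched by an equal disadvantage. They called this a minimax distinction, and noted how little was known about it, especially for stochastic algorithms. Wolpert (2020) still lists such distinctions among the unexplored parts of the theory. Duéñez-Guzmán and Vose (2013, Section 4.3) posed the question for randomized algorithms and benchmarks: can every advantage be reversed by the same amount? Their Theorem 13 gives a geometric criterion for a performance measure to have that property. It leaves open how much of an advantage can be reversed when the criterion fails.

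Existing results say little about that amount. If two algorithms tie on a benchmark $\mathcal F$, such as a focused set of Whitley and Rowe (2008), then a gain of $\delta$ on one member forces a loss of at least $\delta/(|\mathcal F|-1)$ on another. But benchmarks on which all algorithms tie are highly constrained, even for one natural measure (Griffiths and Orponen, 2005). The almost NFL theorem of Droste et al. (2002) supplies functions on which an algorithm fails, without requiring a rival to succeed on them. Montañez (2017) bounds the proportion of problems that favor an algorithm.

The closest precedent concerns atomless spaces, where stratified sampling finds a stochastically better maximum than independent sampling. This is due to Ermakov, Zhigljavsky, and Kondratovich; see Goldstein et al. (2011, Theorem 3.1). NFL forbids strict domination among nonrevisiting algorithms on a finite space. The related harm that stratification can do in estimation was studied by Klaassen and Lenstra (2008).

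Our main result (Theorem 3) concerns the probability of reaching a target within $\gamma$ evaluations. Suppose $f$ has $r$ target points among $n$, where $2\gamma\le r\le n/2$. Among all pairs of adaptive randomized algorithms with advantage at least $\delta$ on $f$, the least possible value $L_f(\delta)$ of the largest reversal satisfies

$$(\delta-\tau_{j+1})^2\Big(\frac{\gamma}{Cr}\Big)^j\ \le\ L_f(\delta)\ \le\ \Big(\frac{C\gamma}{r}\Big)^j\qquad\text{for }\tau_{j+1}<\delta\le\tau_j,\quad j\ge1$$

Here $C$ is an absolute constant, and $\tau_j$ is twice the error of the best approximation to the OR of $\gamma$ bits by a polynomial of degree less than $2j$. For fixed $\delta<1$, and $\gamma$ and $r/\gamma$ large, this gives $L_f(\delta)=(\gamma/r)^{\Theta(\sqrt\gamma)}$. Theorem 4 treats truncated optimization time. Theorem 5 fixes the rival to be random search and, for $\gamma\to\infty$ and $n\ge\gamma^3$, establishes the transition at $1/e$. Section 3 first considers arbitrary measures with a fixed budget.

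Several tools are borrowed. The connection between matching moments and polynomial approximation follows Linial and Nisan (1990) and Bogdanov et al. (2016). The extremal distributions of Proposition 3 come from the discrete moment problem (Prékopa, 1990; Denuit and Lefèvre, 1997). Moment problems were applied to limited independence by Benjamini et al. (2012) and Peled et al. (2011). Evaluating a generating function on a short complex arc is a device familiar from trace reconstruction (De et al., 2017; Nazarov and Peres, 2017).

## 2 Theoretical Background

We use the framework of Duéñez-Guzmán and Vose (2013). The sets $\mathcal X$ and $\mathcal Y$ are finite, and $n=|\mathcal X|$. An algorithm evaluates $f:\mathcal X\to\mathcal Y$ at distinct points, choosing each from the results so far. A randomized algorithm $\mu$ is a probability distribution over algorithms. A measure $m$ is a real function of the sequence of values observed, and $m(\mu,f)$ is its expectation when $\mu$ runs on $f$. A benchmark is any nonempty $\mathcal F\subset\mathcal Y^{\mathcal X}$, and $\mathcal E_m(\mu,\mathcal F)$ is the average of $m(\mu,f)$ over $\mathcal F$.

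DEFINITION 1: *The advantage of $\mu$ over $\mu'$ is*

$$\operatorname{adv}(\mu,\mu')=\max_{\mathcal F}\big(\mathcal E_m(\mu,\mathcal F)-\mathcal E_m(\mu',\mathcal F)\big)=\max_f\big(m(\mu,f)-m(\mu',f)\big)$$

*The reversal of the pair $(\mu,\mu')$ is $\operatorname{adv}(\mu',\mu)$. The least reversal among pairs satisfying $m(\mu,f)-m(\mu',f)\ge\delta$ is denoted by $L_f(\delta)$.*

By NFL, advantage and reversal are both zero or both positive. They are equal if $m$ admits no minimax distinctions.

We write $[\,\cdot\,]$ for the indicator of a statement, and $\Delta\varphi(i)=\varphi(i+1)-\varphi(i)$. The letter $C$ denotes positive absolute constants, which may differ between occurrences.

The following estimates are used throughout. The first rests on the standard tridiagonal representation of Krawtchouk polynomials.

PROPOSITION 1: *Let $2\le2j\le M$, and let $d\in\{-1,0,1\}^M$ have $d_+$ entries equal to $1$ and $d_-$ entries equal to $-1$. The average of $\prod_{i\in I}d_i$ over sets $I$ of size $2j$ is at least*

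$$-\Big(\frac{Cj\,(\min(d_+,d_-)+j)}{M^2}\Big)^j$$

PROOF: Put $k=2j$, $w=d_++d_-$, and $s=d_+-d_-$. The average is $e_k/\binom Mk$, where $\sum_ie_iz^i=(1+z)^{d_+}(1-z)^{d_-}$. We may assume $e_k<0$, so that $w\ge k$. Differentiating the generating function gives

$$(i+1)e_{i+1}=se_i-(w-i+1)e_{i-1}$$

Hence $k!\,e_k=\det(sI-J)$, where $J$ is the symmetric tridiagonal $k\times k$ matrix with zero diagonal and off-diagonal entries $\sqrt{i(w-i+1)}\le\sqrt{kw}$. Its eigenvalues form pairs $\pm\theta_l$ with $\theta_l^2\le4kw$, so $k!\,e_k=\prod_{l=1}^j(s^2-\theta_l^2)$.

Since this is negative, $s^2<4kw$, and therefore $k!\,|e_k|\le(4kw)^j$. Moreover,

$$w=2\min(d_+,d_-)+|s|\le2\min(d_+,d_-)+w/2+2k$$

so $w\le4\min(d_+,d_-)+4k$. Dividing by $k!\binom Mk\ge(M/e)^k$ completes the proof. □

LEMMA 1 (NEAR POSITIVITY): *Let $2\le2j\le\gamma$, let $R,R'\subset\mathcal X$ be disjoint with at least $r\ge2\gamma$ points each, and let $v:\mathcal X\to\{0,1\}$. Draw, uniformly and without replacement, points $x_1,\dots,x_{2j}\in R$, points $x'_1,\dots,x'_{2j}\in R'$, and a set $Z$ of $\gamma-2j$ further points, a prescribed number from $R$ and the rest from $R'$. Then*

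$$\mathbb E\Big[\prod_{z\in Z}v(z)\prod_{l=1}^{2j}\big(v(x_l)-v(x_l')\big)\Big]\ \ge\ -\Big(\frac{Cj^2}{\gamma r}\Big)^j\tag{1}$$

PROOF: Let $M=r-\gamma\ge\max(\gamma,r/2)$. Draw $Z$, then $M$ disjoint pairs from $R\times R'$ avoiding $Z$, and finally $2j$ of those pairs. Let $H$ and $H'$ count the zeros of $v$ among the $M$ paired points of $R$ and of $R'$. The $M$ differences satisfy $d_-\le H$ and $d_+\le H'$. By Proposition 1, it suffices to show

$$\mathbb E\Big[(\min(H,H')+j)^j\prod_{z\in Z}v(z)\Big]\le(8jr/\gamma)^j$$

If $4j>\gamma$, this follows from $H+j\le2r$. Otherwise one side, say $R$, contains $a\ge\gamma/4$ points of $Z$. Condition on the number $h$ of zeros among the $a+M\le r$ points drawn from $R$. The probability that none of them lies in $Z$ is at most $(M/(a+M))^h\le e^{-h\gamma/(4r)}$, and in that event $H=h$. Finally,

$$(h+j)^je^{-h\gamma/(4r)}\le e^j\max_{x\ge0}x^je^{-x\gamma/(4r)}=(4jr/\gamma)^j$$

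□

PROPOSITION 2: *Let $P(\zeta)=\sum_{k\le K}a_k\zeta^k$, where $K\ge1$, and let $\ell>0$. If for each $x\in[0,\ell]$ there is a complex $\zeta$ with $|\zeta|=x$ and $|P(\zeta)|\le B$, then $\sum_k|a_k|\ell^k\le(4e)^KB$.*

PROOF: Interpolate at such points $\zeta_0,\dots,\zeta_K$ with $|\zeta_i|=i\ell/K$. The norm $\sum|a_k|\ell^k$ is submultiplicative, and $|\zeta_i-\zeta_l|\ge|i-l|\ell/K$. Thus the $i$th Lagrange polynomial has norm at most $(2K)^K/(i!(K-i)!)$. These bounds sum to $(4K)^K/K!\le(4e)^K$. □

## 3 Arbitrary Measures

In this section $\mathcal Y$, $\gamma$, and a nonconstant measure $m$ of the first $\gamma$ values are fixed, while $n\to\infty$. Implied constants may depend on $m$. Let $\operatorname{asym}_m(n)$ be the supremum of advantage divided by reversal, over pairs for which they are positive.

Let $U$ range over stochastic matrices with rows and columns indexed by $\mathcal Y$. A *strategy* adaptively selects a row $\gamma$ times, each time observing an independent value drawn from that row. Its expected performance is a polynomial function of $U$. Let $V_m$ be the linear span of the differences between these functions.

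THEOREM 1 (DICHOTOMY): *If $V_m$ contains a nonzero nonnegative function, then $\operatorname{asym}_m(n)=\Omega(n)$. Otherwise $\operatorname{asym}_m(n)=O(1)$.*

PROOF: Suppose $P\in V_m$ is nonzero and nonnegative. After scaling, it is the difference in performance between two mixtures of strategies. Choose $|\mathcal Y|$ disjoint blocks of $\lfloor n/|\mathcal Y|\rfloor$ points, and implement selection of a row by evaluating a uniformly random unvisited point of its block. Sampling with and without replacement differ by $O(1/n)$ in total variation. The performance difference on a function $h$ is therefore $P(U_h)+O(1/n)$, where $U_h$ records the distribution of $h$ on each block. Thus the reversal is $O(1/n)$, while the advantage tends to $\max P>0$.

If there is no such $P$, compactness of the unit sphere of $V_m$ gives a constant $c$ with $\max P\le c\max(-P)$ for all $P\in V_m$. Given $\mu,\mu'$, and $f$, draw the values $h(x)$ independently, each from row $f(x)$ of $U$. Every algorithm running on $h$ acts as a strategy, so

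$$P(U)=\mathbb E\big[m(\mu,h)-m(\mu',h)\big]$$

belongs to $V_m$. Its value at the identity matrix is $m(\mu,f)-m(\mu',f)$, and $\max(-P)$ is at most the reversal. □

The bounded case occurs for every $\gamma$. Let $\mathcal Y=\{-1,0,1\}$, and let $m$ be the first nonzero value among the first $\gamma$ (or $0$ if there is none). Replacing $f$ by $-f$ reverses every comparison exactly. With two values, there is no such example beyond $\gamma=1$.

THEOREM 2: *If $\mathcal Y=\{0,1\}$ and $m$ depends on the $\gamma$th value, then $\operatorname{asym}_m(n)=\Theta(n^{\lfloor\gamma/2\rfloor})$.*

PROOF: Put $j=\lfloor\gamma/2\rfloor$. There is a binary linear code of length $n$ and size $O(n^j)$ in which any $\gamma$ coordinates are independent and uniform (Alon et al., 1986). On its translate by $f$, every algorithm observes every sequence of $\gamma$ values equally often. That translate is a benchmark containing $f$ on which all algorithms tie, which proves the upper bound.

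For the lower bound, assume $\gamma\ge2$ and choose $w\in\mathcal Y^{\gamma-1}$ with $c=m(w1)-m(w0)\ne0$. Consider two algorithms which evaluate $z_1,\dots,z_{\gamma-1},x$, except that the second substitutes $x'$ for $x$ after observing $w$. Their performance difference is

$$c\,\big(f(x)-f(x')\big)\prod_{l<\gamma}[f(z_l)=w_l]$$

Let $v(z)=[f(z)=w_1]$. Note that $[f(z)=y]-[f(z')=y]=\pm(v(z)-v(z'))$, with a sign independent of $f$. Take such differences in each position $l<\gamma$, omitting $l=1$ if $\gamma$ is odd. This expresses $|c|$ times the product in Equation (1) as a signed sum of $2^{2j-1}$ performance differences. A sign can be absorbed by exchanging the two algorithms.

Now average over the terms and over the points, with $|R|=|R'|=\lfloor n/2\rfloor$ and $Z\subset R$. The result is a pair of randomized algorithms whose performance difference is a fixed positive multiple of the expectation in Equation (1). That expectation is $1$ when $v$ is the indicator of $R$, and is always at least $-O(n^{-j})$. □

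The advantage produced in this proof may be exponentially small in $\gamma$. The next section treats advantages of prescribed size, uniformly in $\gamma$.

## 4 Hitting a Target

Fix a nonempty proper subset of $\mathcal Y$, whose members are called target values. A target point of $f$ is a point where $f$ takes a target value. Let $m_t$ be $1$ if a target value occurs among the first $t$ values, and $0$ otherwise. Thus $m_\gamma(\mu,f)$ is the probability of success with budget $\gamma$.

A *hitting measure* is a convex combination $\sum_{t=1}^\gamma\omega_tm_t$. The choice $\omega_t=1/\gamma$ is called *truncated optimization time*. It equals $(\gamma+1-t)/\gamma$ if the first success occurs at step $t\le\gamma$, and $0$ otherwise.

Given two laws $\alpha,\beta$ for a random variable $N\in\{0,\dots,\gamma\}$, write

$$\psi(u)=\sum_i(\beta_i-\alpha_i)u^i=\sum_kb_k(u-1)^k,\qquad b_k=\mathbb E_\beta\binom Nk-\mathbb E_\alpha\binom Nk\tag{2}$$

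The laws *agree to order* $k$ if $b_1=\dots=b_k=0$.

DEFINITION 2: *For $j\ge1$, the threshold $\tau_j=\tau_j(\gamma)$ is the maximum of $\beta_0-\alpha_0$ over pairs of laws on $\{0,\dots,\gamma\}$ which agree to order $2j-1$.*

By linear programming duality,

$$\tau_j=2\min_{\deg Q<2j}\ \max_{x\in\{0,\dots,\gamma\}}\big|Q(x)-[x=0]\big|\tag{3}$$

The thresholds are nonincreasing, $\tau_1=1-1/\gamma$, and $\tau_j=0$ if $2j>\gamma$. We use the theorem of Nisan and Szegedy (1994) on approximating OR in the following form: for each fixed error in $(0,1/2)$, the least degree of a polynomial approximating $[x=0]$ on $\{0,\dots,\gamma\}$ within that error is $\Theta(\sqrt\gamma)$.

### 4.1 Small Reversals

PROPOSITION 3 (EXTREMAL LAWS): *Let $2\le2j\le\gamma$, and let $\beta$ be a law on $\{0,\dots,\gamma\}$. Among the laws agreeing with $\beta$ to order $2j-1$ there is one, $\alpha$, called $j$-extremal, with the following properties.*

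*(a) It minimizes $\mathbb E\varphi(N)$ simultaneously for all $\varphi$ with $\Delta^{2j}\varphi\ge0$. In particular, it minimizes the mass at $0$.*

*(b) There is a polynomial $Q(x)=\sum_{k<2j}c_k\binom xk$ such that $\mathbb E_\beta Q=\alpha_0$, $|c_k|\le4^k$, $c_{2j-1}\le0$, and $Q(x)\le[x=0]$ for all integers $x\ge0$.*

PROOF: Let $\alpha$ minimize $\mathbb EN^{2j}$. The dual program maximizes $\mathbb E_\beta\pi$ over polynomials of degree less than $2j$ with $\pi(x)\le x^{2j}$ on $\{0,\dots,\gamma\}$. At an optimal vertex,

$$x^{2j}-\pi(x)=\prod_{a\in A}(x-a)$$

for some set $A\subset\{0,\dots,\gamma\}$ of size $2j$. This product is nonnegative on $\{0,\dots,\gamma\}$, and $\alpha$ is supported on $A$ by complementary slackness.

If $\Delta^{2j}\varphi\ge0$, every divided difference of $\varphi$ of order $2j$ is nonnegative. This follows by induction on the span of the nodes: inserting a missing integer and deleting either extreme node gives two divided differences between which the original lies. Let $\pi_\varphi$ interpolate $\varphi$ on $A$. For $x\in\{0,\dots,\gamma\}\setminus A$, the error $\varphi(x)-\pi_\varphi(x)$ is such a divided difference times $\prod_{a\in A}(x-a)$, and so is nonnegative. Every competing law $\alpha'$ therefore satisfies

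$$\mathbb E_{\alpha'}\varphi\ge\mathbb E_{\alpha'}\pi_\varphi=\mathbb E_\alpha\pi_\varphi=\mathbb E_\alpha\varphi$$

This applies to $\varphi(x)=[x=0]$; let $Q$ be its interpolant. Either $Q=0$, or $0\in A$ and $Q(x)=\prod_{a\in A\setminus\{0\}}(1-x/a)$. In the latter case $Q$ has negative leading coefficient and is negative for $x>\gamma$. Moreover, $|Q(x)|\le\prod_{a=1}^x(x/a)\le e^x$ at integers $x\ge0$, so $|c_k|=|\Delta^kQ(0)|\le(1+e)^k$. □

Let $R,R'$ be disjoint sets of at least $r\ge2\gamma$ points each. Given a law $\alpha$, the randomized algorithm $\mu_\alpha$ draws $N$ from $\alpha$, chooses $N$ points of $R$ and $\gamma-N$ points of $R'$ uniformly without replacement, and begins by evaluating them in uniformly random order.

LEMMA 2: *If $\alpha$ is $j$-extremal for $\beta$, then for every function $h$ and every $t\le\gamma$,*

$$m_t(\mu_\beta,h)-m_t(\mu_\alpha,h)\ \le\ \Big(\frac{Cj^2}{\gamma r}\Big)^j\,\mathbb E_\beta\binom N{2j}\ \le\ \Big(\frac{C\gamma}r\Big)^j$$

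PROOF: Let $v$ indicate the nontarget points of $h$, and let $\varphi(i)$ be the probability of failure through step $t$, given $N=i$. If $t=\gamma$, expanding the product in Equation (1), with $i$ points of $Z$ in $R$, shows that its expectation is $\Delta^{2j}\varphi(i)$. Hence $\Delta^{2j}\varphi\ge-\eta$, where $\eta=(Cj^2/(\gamma r))^j$.

If $t<\gamma$, a uniformly random set of $t$ of the $\gamma$ factors is retained, and $v$ is replaced by $1$ in the others. The product vanishes unless all $2j$ differences are retained, which has probability at most $(t/\gamma)^{2j}$. In that event Lemma 1 applies with $t$ in place of $\gamma$. So again $\Delta^{2j}\varphi\ge-\eta$.

Applying Proposition 3(a) to $\varphi(x)+\eta\binom x{2j}$ gives $\mathbb E_\alpha\varphi-\mathbb E_\beta\varphi\le\eta\,\mathbb E_\beta\binom N{2j}$. The second inequality follows from $\binom\gamma{2j}\le(e\gamma/(2j))^{2j}$. □

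These algorithms ignore the values they observe, so Lemma 2 holds for all choices of target at once. It therefore compares the entire distributions of the best value found, at every step up to $\gamma$.

### 4.2 Unavoidable Reversals

Let $m=\sum\omega_tm_t$ be a hitting measure, and let $(\mu,\mu')$ be any pair with reversal at most $\varepsilon$, where $\varepsilon>0$. Let $R$ be the set of target points of a function $f$, with $|R|\le r$.

Obtain $g$ from $f$ by putting a nontarget value on $R$. Let $S_t$ and $S'_t$ be the random sets of the first $t$ points which $\mu$ and $\mu'$ evaluate on $g$. Consider a function which has target values on a set $T$ and agrees with $g$ elsewhere. An algorithm behaves on it as on $g$ until it enters $T$. Its performance difference is consequently

$$D(T)=\sum_t\omega_t\big(\operatorname{Prob}\{S'_t\cap T=\emptyset\}-\operatorname{Prob}\{S_t\cap T=\emptyset\}\big)\ \ge\ -\varepsilon$$

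In particular, $D(R)=m(\mu,f)-m(\mu',f)$.

Fix $0<p\le1/4$. Choose $t$, independently of the algorithms, with probability $\omega_t(1-p)^t/\kappa$, where $\kappa\ge(1-p)^\gamma$ is the normalizing constant. Let $\alpha$ and $\beta$ be the laws of $|S_t\cap R|$ and $|S'_t\cap R|$, and define $\psi$ by Equation (2). If $m=m_\gamma$, then $\psi(0)=D(R)$.

LEMMA 3: *In this setting, for $0\le x\le p$:*

*(a) $\psi(1\pm x)\ge-(1-p)^{-\gamma}\varepsilon$.*

*(b) There is a complex $\zeta$ with $|\zeta|=x$ and $|\psi(1+\zeta)|\le2(1-p)^{-\gamma}e^{rx^2/(2p)}\varepsilon$.*

PROOF: For complex $u$, define $W_u(T)$ as a product over $\mathcal X$. A point of $R$ contributes $1-(1-p)u$ if it is in $T$, and $(1-p)u$ otherwise. Any other point contributes $p$ if it is in $T$, and $1-p$ otherwise. The weights sum to $1$, and the sets avoiding $S$ have total weight $(1-p)^{|S|}u^{|S\cap R|}$. Hence

$$\sum_TW_u(T)\big(D(T)+\varepsilon\big)=\kappa\psi(u)+\varepsilon\tag{4}$$

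For real $u\in[1-p,1+p]$ every term is nonnegative, which proves (a).

For (b), choose $u$ with $|u-1|=x$ and $|u|^2=1+(1-p)x^2/p$. This is possible because the required modulus lies between $1$ and $1+x$. Substituting $2\operatorname{Re}u=|u|^2+1-x^2$ shows that

$$|1-(1-p)u|=p|u|$$

Thus $|W_u(T)|=|u|^{|R|}W_1(T)$ for every $T$. Since $D+\varepsilon\ge0$ and $\psi(1)=0$, Equation (4) gives $|\kappa\psi(u)+\varepsilon|\le|u|^r\varepsilon$. Finally, $1\le|u|^r\le e^{rx^2/(2p)}$. □

Part (b) forces the first $2j$ moments nearly to agree when $\varepsilon$ is much smaller than $(\gamma/r)^j$. Part (a) supplies one more moment, which is what makes the exponents in the upper and lower bounds coincide.

LEMMA 4: *In the same setting, let $2\le2j\le\gamma\le r$, $K=2j+1$, and $p\le K/(8\gamma)$. Then*

$$\psi(0)\ \le\ \tau_{j+1}+\Big(\frac{CK}{\gamma p}\Big)^K\sqrt{\varepsilon\,(r/\gamma)^j}$$

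PROOF: Put $s=\sqrt{\gamma/r}\le1$ and $\theta=\sqrt\varepsilon/s^j$. Write $\Psi(\zeta)=\psi(1+p\zeta)=\sum a_k\zeta^k$, so that $a_k=b_kp^k$. Since $|b_k|\le\binom\gamma k$, we have $\sum|a_k|\le e^K$. We first claim that

$$|a_k|\le C^K\theta\qquad\text{for }k\le K\tag{5}$$

For this we may assume $\theta\le1$. By Lemma 3(b), every circle about $0$ of radius at most $s$ contains a point where $|\Psi|\le2e^K\varepsilon$. Let $\ell=\min(s,\varepsilon^{1/(2K)})$. On $|\zeta|\le\ell$, the terms of degree at least $2K$ contribute at most $e^K\varepsilon$. Applying Proposition 2 to the remaining terms gives

$$|a_k|\le C^K\varepsilon\,\ell^{-k}\qquad\text{for }k<2K$$

If $\ell<s$, then $\varepsilon\ell^{-k}\le\sqrt\varepsilon\le\theta$ for $k\le K$, proving the claim. If $\ell=s$, then $|a_k|\le C^K\theta^2s^{2j-k}$, which proves the claim unless $k=K$ and $\theta>s$.

In that last case, use the oddness of $K$ to choose $\zeta=\pm\theta$ with $a_K\zeta^K\le0$. Lemma 3(a) yields

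$$|a_K|\theta^K\ \le\ e^K\varepsilon+\sum_{k\le2j}|a_k|\theta^k+e^K\theta^{K+1}\ \le\ C^K\theta^{K+1}$$

because $\theta^2s^{2j-k}\theta^k\le\theta^{K+1}$ for $0\le k\le2j$. This establishes Equation (5).

Next, let $K'=\min(K,\gamma)$. By Equation (3), some polynomial $Q(x)=\sum_{k\le K'}c_k\binom xk$ approximates $[x=0]$ within $\tau_{j+1}/2$ on $\{0,\dots,\gamma\}$. In particular, $|Q|\le2$ there. Put $\sigma=\lfloor\gamma/K'\rfloor\ge\gamma/(2K)$. Newton interpolation at $0,\sigma,\dots,K'\sigma$ gives

$$Q(x)=\sum_{i\le K'}d_i\binom{x/\sigma}i,\qquad|d_i|\le2^{i+1}$$

Now

$$(1+z)^{x/\sigma}=\sum_k\binom xk\big((1+z)^{1/\sigma}-1\big)^k$$

and $|(1+z)^{1/\sigma}-1|\le2^{1/\sigma}-1\le1/\sigma$ on $|z|=1/2$. By Cauchy's estimate, the coefficient of $\binom xk$ in $\binom{x/\sigma}i$ has modulus at most $2^i\sigma^{-k}$. Hence $|c_k|\le C^K(K/\gamma)^k$. The lemma follows from Equation (5) and

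$$\psi(0)\le\tau_{j+1}+\mathbb E_\beta Q-\mathbb E_\alpha Q=\tau_{j+1}+\sum_{k\le K'}c_ka_kp^{-k}$$

□

### 4.3 The Least Reversal

THEOREM 3 (LEAST REVERSAL): *Let $m=m_\gamma$, let $f$ have $r$ target points where $2\gamma\le r\le n/2$, and let $2\le2j\le\gamma$. For $0<\delta\le1$,*

$$\delta\le\tau_j\ \Longrightarrow\ L_f(\delta)\le\Big(\frac{C\gamma}r\Big)^j$$

$$\delta>\tau_{j+1}\ \Longrightarrow\ L_f(\delta)\ge(\delta-\tau_{j+1})^2\Big(\frac\gamma{Cr}\Big)^j$$

*If $n\ge4\gamma$, the same bounds with $n$ in place of $r$ hold for the least reversal among all pairs with advantage at least $\delta$.*

PROOF: Choose laws $\alpha,\beta$ attaining $\tau_j$. By Proposition 3(a), we may take $\alpha$ to be $j$-extremal for $\beta$. Let $R$ be the set of target points of $f$, and $R'$ its complement. Then $m(\mu_\alpha,f)-m(\mu_\beta,f)=\beta_0-\alpha_0=\tau_j$, and Lemma 2 bounds the reversal.

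The lower bound is Lemma 4 with $p=K/(8\gamma)$, since $\psi(0)\ge\delta$ and $K\le3j$.

For the last assertion, use a function with $\lfloor n/2\rfloor$ target points for the upper bound. For the lower bound, Lemma 4 applies to every function with $r=n$. □

Both bounds apply when $\tau_{j+1}<\delta\le\tau_j$, and these intervals cover $(0,1-1/\gamma]$. In the rest of this section, $0<\delta<1$ is fixed, implied constants depend only on $\delta$, and $C_0$ is a sufficiently large absolute constant.

COROLLARY 1: *If $m=m_\gamma$, $\gamma$ is sufficiently large, and $f$ has $r$ target points with $C_0\gamma\le r\le n/2$, then*

$$L_f(\delta)=(\gamma/r)^{\Theta(\sqrt\gamma)}$$

PROOF: By the theorem of Nisan and Szegedy, $\tau_j\ge\delta$ for some $j=\Omega(\sqrt\gamma)$, and $\tau_{j+1}\le\delta/2$ for some $j=O(\sqrt\gamma)$. Apply Theorem 3 to each. □

For example, take $\mathcal X=\{0,1\}^d$ and a growing budget polynomial in $d$. One algorithm can exceed another's success probability by $0.99$ on some function while never falling behind by more than $2^{-\Omega(d\sqrt\gamma)}$, and the order of that exponent is best possible. The construction also extends to benchmarks with several members.

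COROLLARY 2: *Let $m=m_\gamma$ and $r\ge C_0\gamma$. Suppose each of the $B$ functions in $\mathcal F$ has at least $r$ target points, and at least $r$ points are targets of none of them. If $\gamma/B$ is sufficiently large, some pair has advantage at least $\delta$ on every member of $\mathcal F$ and reversal at most $(\gamma/r)^{\Omega(\sqrt{\gamma/B})}$.*

PROOF: Put $\gamma'=\lfloor\gamma/B\rfloor$ and $r'=\lfloor r/B\rfloor-1\ge r/(2B)$. Greedily form $r'$ disjoint bundles of $B$ points, each containing a target point of every member of $\mathcal F$. From the common nontarget points, form $r'$ more bundles and a separate set of $\gamma-B\gamma'$ points.

Apply Corollary 1 with budget $\gamma'$ to the search space of bundles, counting a bundle as a target if it contains a target point. Both algorithms evaluate their chosen bundles in full, and also the separate set. On any function, either the separate set makes both succeed, or their performance difference equals the one for bundles. □

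THEOREM 4: *Let $\gamma$ be sufficiently large, and let $f$ have $r$ target points with $C_0\gamma\le r\le n/2$. For every hitting measure, $L_f(\delta)\ge r^{-O(\sqrt\gamma)}$. For truncated optimization time, $L_f(\delta)\le(\gamma/r)^{\Omega(\sqrt\gamma)}$, and hence $L_f(\delta)=r^{-\Theta(\sqrt\gamma)}$ if $r\ge\gamma^2$.*

PROOF: Take $p=\delta/(8\gamma)$ in Section 4.2. The weights $\omega_t(1-p)^t/\kappa$ differ from $\omega_t$ by at most $(1-p)^{-\gamma}-1\le\delta/7$ in total, so $\psi(0)\ge6\delta/7$. Choose $j=O(\sqrt\gamma)$ with $\tau_{j+1}\le\delta/2$. Lemma 4 gives

$$\delta/3\le(CK/\delta)^K\sqrt{\varepsilon(r/\gamma)^j}$$

and the lower bound follows because $K\le r$.

For the upper bound, let $\eta=(1-\delta)/4$ and $\gamma'=\lfloor\eta\gamma\rfloor$. Choose $j=\Omega(\sqrt\gamma)$ with $\tau_j(\gamma')\ge1-\eta$. Reserve $\gamma$ nontarget points of $f$, and use the pair from the proof of Theorem 3 with budget $\gamma'$, omitting the reserved points from $R'$. After step $\gamma'$, both algorithms evaluate the reserved points in the same fixed order.

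The advantage on $f$ is at least $(1-\eta)^2-\eta\ge\delta$. On any function, the difference in $m_t$ for $t>\gamma'$ is either zero or the difference in $m_{\gamma'}$. Lemma 2 therefore bounds the reversal by $(C\gamma/r)^j$. □

## 5 Random Search

Both algorithms were free to vary in Section 4. We now take $m=m_\gamma$ and require $\mu'$ to be random search, which evaluates points in uniformly random order. Let $L^{\mathrm{rs}}(\delta)$ be the least reversal among randomized algorithms whose advantage over random search is at least $\delta$. In this section $\gamma\to\infty$ and $n\ge\gamma^3$, while $\delta$ and $j$ are fixed; implied constants may depend on them.

DEFINITION 3: *Let $g_j(\lambda)$ be the supremum of $e^{-\lambda}-\alpha_0$ over laws $\alpha$ on the nonnegative integers whose first $2j-1$ moments are those of the Poisson law with mean $\lambda$. Let $\rho_j=\sup_{\lambda\ge0}g_j(\lambda)$.*

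This moment problem also arises as a model for sieves (Selberg, 1991). The $\rho_j$ are nonincreasing, and the following elementary facts suffice here.

PROPOSITION 4: *$\rho_1=e^{-1}$, $\rho_2=e^{-2}$, and $e^{-2j}\le\rho_j\le e^{-j/2}$ for all $j\ge1$.*

PROOF: We have $g_1(\lambda)=e^{-\lambda}-\max(0,1-\lambda)$, which is largest at $\lambda=1$.

The law with mass $2/3$ at $1$ and $1/3$ at $4$ shows $g_2(2)=e^{-2}$. For $\lambda\ge2$, clearly $g_2(\lambda)\le e^{-2}$. The inequality $(1-x)(1-x/3)(1-x/4)\le[x=0]$ on the nonnegative integers gives

$$g_2(\lambda)\le e^{-\lambda}-1+\lambda-(5\lambda^2-\lambda^3)/12$$

Bounding $e^{-\lambda}$ above by its Taylor polynomial of degree four shows that the right-hand side has derivative at least $\lambda(2-\lambda)(\lambda^2-2\lambda+2)/24$. On $[0,2]$ it is therefore at most its value $e^{-2}$ at $2$.

Subtracting $e^{-2j}(-1)^x\binom{2j}x$ from the Poisson law with mean $2j$ preserves nonnegativity, total mass, and the first $2j-1$ moments. Hence $\rho_j\ge e^{-2j}$. Finally, the Bonferroni inequalities give $g_j(\lambda)\le\min(e^{-\lambda},\lambda^{2j}/(2j)!)$. The first term is at most $e^{-j/2}$ if $\lambda\ge j/2$, and the second is at most $(e/4)^{2j}\le e^{-j/2}$ otherwise. □

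Let $R$ have $r$ points, and put $\lambda=\gamma r/n$. The number of points of $R$ which random search evaluates in $\gamma$ steps has a hypergeometric law $\beta$, for which

$$\beta_0\le e^{-\lambda},\qquad\mathbb E_\beta\binom Nk\le\frac{\lambda^k}{k!}$$

If $\lambda$ converges to a finite limit, the two sides of each inequality have the same limit.

LEMMA 5: *If $\lambda\to\lambda_*<\infty$ and $\alpha$ is $j$-extremal for $\beta$, then $\beta_0-\alpha_0\to g_j(\lambda_*)$.*

PROOF: Let $\alpha'$ be admissible in the definition of $g_j(\lambda_*)$, and let $Q$ be as in Proposition 3(b). Its coefficients are bounded, so

$$\alpha'_0\ge\mathbb E_{\alpha'}Q=\mathbb E_\beta Q+o(1)=\alpha_0+o(1)$$

This bounds the limit inferior. Conversely, $\mathbb E_\alpha\binom N{2j}\le\mathbb E_\beta\binom N{2j}=O(1)$ by Proposition 3(a). Every subsequence therefore has a further subsequence along which $\alpha$ converges together with its first $2j-1$ moments. The limit is admissible, which bounds the limit superior. □

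THEOREM 5 (REVERSAL AGAINST RANDOM SEARCH): *Let $m=m_\gamma$, $\gamma\to\infty$, and $n\ge\gamma^3$, with $\delta$ fixed.*

*(a) If $1/e<\delta<1$, then*

$$L^{\mathrm{rs}}(\delta)=\frac{1+\ln\delta+o(1)}{e\gamma}$$

*(b) If $\rho_{j+1}<\delta<\rho_j$ for some $j\ge1$, then*

$$\Omega\Big(\frac1{\gamma\,n^j}\Big)\ \le\ L^{\mathrm{rs}}(\delta)\ \le\ O\Big(\frac1{n^j}\Big)$$

PROOF: For the upper bounds, let $f$ have a set $R$ of $\lfloor\lambda_*n/\gamma\rfloor$ target points, where $\lambda_*>0$ is to be chosen, and let $R'$ be the complement. Then $\mu_\beta$ coincides with random search for $\gamma$ steps. If $\alpha$ is $j$-extremal for $\beta$, the first bound of Lemma 2 shows that $(\mu_\alpha,\mu_\beta)$ has reversal $O(n^{-j})$. Choosing $g_j(\lambda_*)>\delta$ and using Lemma 5 proves the upper bound in (b).

For (a), choose $\lambda_*<\ln(1/\delta)<1$, and let $\mu$ be the algorithm of Section 4.1 with $N=1$ always. Its advantage on $f$ tends to $e^{-\lambda_*}>\delta$. The $1$-extremal law $\alpha$ is Bernoulli with mean $\lambda$, since it minimizes $\mathbb E\binom N2$. On any function, with $\varphi$ as in the proof of Lemma 2, the failure probability of $\mu$ exceeds that of $\mu_\alpha$ by $(1-\lambda)(\varphi(1)-\varphi(0))$.

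The difference $\varphi(1)-\varphi(0)$ is at most the probability that random search of $R'$ first succeeds at step $\gamma$. If $x$ is the density of targets in $R'$, that probability is at most

$$(1-x)^{\gamma-1}x\,\frac{|R'|}{|R'|-\gamma}\le\frac{1+o(1)}{e\gamma}$$

The reversal is thus at most $(1-\lambda_*+o(1))/(e\gamma)+O(1/n)$. Let $\lambda_*$ approach $\ln(1/\delta)$.

For the lower bounds, suppose $\mu$ has advantage at least $\delta$ on a function $f$ with $r$ target points, and has reversal $\varepsilon$. Use the setting of Section 4.2 with $p=1/\gamma$. The law $\beta$ is hypergeometric, and $\delta\le\beta_0\le e^{-\lambda}$, so $\lambda\le\ln(1/\delta)$. Lemma 3(a) says

$$\mathbb E_\alpha(1+1/\gamma)^N\le\mathbb E_\beta(1+1/\gamma)^N+(e+o(1))\varepsilon$$

Expand in powers of $1/\gamma$. For fixed $K$, the terms of degree above $K$ are nonnegative on the left and total $O(\gamma^{-K-1})$ on the right. Therefore

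$$-b_K\le\sum_{k<K}|b_k|\gamma^{K-k}+(e+o(1))\gamma^K\varepsilon+O(1/\gamma)\tag{6}$$

With $K=1$, this gives $1-\alpha_0\le\mathbb E_\alpha N\le\lambda+(e+o(1))\gamma\varepsilon+o(1)$. Since $e^{-\lambda}+\lambda$ is increasing,

$$\delta\le\beta_0-\alpha_0\le\delta+\ln(1/\delta)-1+(e+o(1))\gamma\varepsilon+o(1)$$

which completes (a).

If the lower bound in (b) fails, there is a sequence along which $\gamma n^j\varepsilon\to0$ and $\lambda$ converges. Put $\ell=n^{-1/2}\le p$. Since $r\ell^2/(2p)=\lambda/2$, Lemma 3(b) gives, for each modulus up to $\ell$, a point $\zeta$ with $\psi(1+\zeta)=O(\varepsilon)$. Since $\gamma\ell\le n^{-1/6}$, the terms of degree at least $6j+6$ contribute $O(n^{-j-1})$ there. By Proposition 2,

$$|b_k|=O\big((\varepsilon+n^{-j-1})n^{k/2}\big)=o\big(\gamma^{-1}n^{k/2-j}\big)\qquad\text{for }k\le2j$$

These $b_k$ tend to zero, and Equation (6) with $K=2j+1$ gives $-b_{2j+1}\le o(1)$.

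Let $\alpha^*$ be $(j+1)$-extremal for $\beta$, with polynomial $Q$ from Proposition 3(b). Its coefficients are bounded and $c_{2j+1}\le0$. By Lemma 5,

$$\delta\le\beta_0-\mathbb E_\alpha Q=\beta_0-\alpha^*_0+\sum_{k\le2j+1}c_kb_k\le\rho_{j+1}+o(1)$$

which is a contradiction. □

On $\{0,1\}^d$ with a growing polynomial budget, a fixed advantage below $1/e$ can thus be had with every loss exponentially small in $d$. A fixed advantage above $1/e$ forces an inverse polynomial loss somewhere. By Proposition 4, there are infinitely many steps below $1/e$, and the first ends at $1/e^2$.

## 6 Conclusion

NFL requires that an advantage be reversed somewhere, but the reversal can be extremely small. For success probability, under the size conditions of Theorem 3, it is governed by the number of moments that two sampling distributions can share while differing by $\delta$ in their chance of missing the target. Each further pair of shared moments raises the power of $\gamma/r$ by one. The upper bounds use algorithms that ignore the values they observe, whereas the lower bounds cover all adaptive algorithms.

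Some questions remain. The lower bound of Theorem 3 weakens as $\delta$ approaches a threshold from above. Theorem 5(b) leaves a factor of $\gamma$ undetermined and excludes the thresholds themselves. For more than two values, Theorem 1 does not give the exact growth rate. Finally, reversals were sought among all benchmarks. The upper bounds on reversal persist if the reversing benchmark is confined to a special class of functions, but the lower bounds need not.
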